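\documentclass[journal,a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Completion Time Bounds\\ for Shared Loss Multicast Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file sent down a multicast tree is delivered only when the slowest leaf has it. Yadgar, Cohen and Gurewitz gave explicit asymptotic bounds on the expectation of this completion time, by means of Extreme Value Theory (EVT) for dependent integer-valued sequences. We give a short, self-contained proof of both bounds. The setting is a full $K$-ary tree with $n$ leaves, a file of $M$ packets, link-by-link error control and independent losses of probability $p$. The parameters $K$, $M$ and $p$ are fixed, and $n\to\infty$.

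The proof rests on a single recursion for the tail of the completion time. Jensen's inequality turns it into the lower bound, and optional stopping turns it into the upper bound. No extreme value theorem, large deviation theorem, ballot estimate or second moment count is used. The argument also gives the exact leading term. For example, for one packet on a binary tree with $p=0.1$, the expected completion time is asymptotic to $\alpha\log_2 n$ with $\alpha\approx1.788$. The exact constant is known from the theory of branching random walks; our contribution is the proof.
\end{abstract}

\section{Introduction}
Software updates and configuration data often reach the devices of a large network through a multicast tree. When the links are lossy, each node keeps transmitting until its children can decode. A designer then needs to know how long the last device will wait, and how this time grows with the network.

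The difficulty is dependence, since a delay near the root is shared by many leaves. Yadgar, Cohen and Gurewitz \cite{YCG} dealt with it by comparing the tree with two modified networks, one with more sharing and one with none, and finding the extreme value behaviour of each. Their main result is the resulting pair of bounds on the expected completion time. We restate it, with all lower order terms, in Section~\ref{sec:model}.

In this work we leave the tree as it is, and follow the tail of the completion time as the height grows by one. After a change of the loss probability, this tail is, up to a small correction, a weighted average of the previous tail. Both bounds are read off from that average.

\subsection*{Main contribution}
Fix $K\ge2$, $M\ge1$ and $0<p<1$. Let $D_h$ be the completion time on the tree of height $h=\log_K n$, and let $\alpha>0$ and $\delta\in(p,1)$ be the constants in \eqref{eq:constants}.
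\begin{itemize}
\item We bound the tail of $D_h$ from below at every height and every threshold, by a two-line induction (Lemma~\ref{lem:lower}). This is the main new step. It gives $\E[D_h]\ge\alpha h-O(\sqrt h)$.
\item We show that $\E[D_h]-\alpha h-\log_\delta\sqrt h\to-\infty$. Hence the upper bound of \cite{YCG} holds for large $n$ with \emph{any} additive constant, and there is no constant to compute.
\item We deduce the explicit bounds of \cite{YCG} for all sufficiently large $n$, treating every fixed $K$ and $M$ at once (Theorem~\ref{thm:main}).
\end{itemize}
Section~\ref{sec:related} reviews earlier proofs, and Section~\ref{sec:model} states the problem. Sections~\ref{sec:prelim}--\ref{sec:analysis} contain the whole proof. Section~\ref{sec:ext} treats large $M$ or $K$ to leading order, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Yadgar \textit{et al}.\ \cite{YCG} obtained their lower bound from an extreme value theorem for non-stationary integer-valued sequences, whose hypotheses they checked through joint tail estimates for pairs of leaves. Their upper bound uses a comparison with independent paths, exact Negative Binomial (NB) tail asymptotics, and the mean of the Gumbel law. If only the leading terms of their bounds are wanted, Chernoff's bound and the last-hop argument of \cite[Claim 3]{YCG} suffice. Those two arguments do not give the explicit bounds, which are the subject here.

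\subsection*{Branching Random Walks}
The arrival times form a branching random walk, and $D_h$ is its maximum. Hammersley \cite{Ham}, Kingman \cite{King} and Biggins \cite{Big} found the linear growth rate of such maxima. The usual proofs of the lower bound combine Cram\'er's theorem with an embedded Galton--Watson process or a truncated second moment; see \cite{Shi,Zei}. Driver and Tehranchi \cite{DT} argued by induction on the tail equation of a branching L\'evy process. Theirs is the closest method to ours, but it too invokes Cram\'er's theorem.

McDiarmid \cite{McD} reduced the error term to $O(\log h)$. Addario-Berry and Reed \cite{ABR} and Hu and Shi \cite{HS} found the logarithmic term. In our notation, \cite[Theorem 3]{ABR} reads $\E[D_h]=\alpha h+3\log_\delta\sqrt h+O(1)$, which is sharper than the estimates proved below. A\"{\i}d\'ekon and Shi \cite{AS} and Mallein \cite{Mal} gave simpler proofs of the logarithmic term in probability. They rely on ballot estimates, local limit theorems for conditioned walks, and a second moment computation. Thus the shortest route we know through the literature to both explicit bounds needs Cram\'er's theorem and a branching or second moment argument for one side, and exact tail asymptotics or a ballot estimate for the other. The present proof needs none of these.

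Several of our ingredients are borrowed. The change of measure \eqref{eq:tilt} is the one-step many-to-one formula, which goes back to Kahane and Peyri\`ere \cite{KP}. The map $v\mapsto v/(1+v)$ is familiar from Lyons' conductance bound for percolation on trees \cite{Lyo}. Jensen's inequality under a tilted law is a standard device in large deviations, as in Fleming's logarithmic transformation \cite{Fle}. Boosting a small probability with many independent subtrees is the amplification argument of \cite{McD,ABR}. Lemma~\ref{lem:upper} is a version of the barrier argument of \cite[Section 2]{AS}, in which the ballot estimate is replaced by the bare fact that a centred walk is unbounded. We have not found Lemma~\ref{lem:lower} or its induction in the literature.

\section{Problem Formulation}\label{sec:model}
Consider a full $K$-ary tree of height $h$, with $n=K^h$ leaves. A node that holds the file sends one coded packet per slot, and a child decodes once it has received $M$ packets. Losses have probability $p=1-q$ and are independent over slots and links. The link delays are therefore independent copies of $W\sim NB(M,p)$, where
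\begin{equation}\label{eq:nb}
\Pr(W=w)=\binom{w-1}{M-1}p^{w-M}q^M,\qquad w=M,M+1,\ldots
\end{equation}
The completion time $D_h$, written $M_n$ in \cite{YCG}, is the largest total delay on a path from the root to a leaf. Thus $D_0=0$ and, in distribution,
\begin{equation}\label{eq:rec}
D_{h+1}=\max_{1\le i\le K}\big(W_i+D_h^{(i)}\big),
\end{equation}
where the $W_i$ and $D_h^{(i)}$ are independent copies of $W$ and $D_h$.

Let $g(s)=s^s(s-1)^{1-s}p^{s-1}q$. We have $g(1/q)=1$, while $(\log g)'(s)=\log\frac{sp}{s-1}$ is negative for $s>1/q$ and tends to $\log p$. Hence exactly one $a>1/q$ satisfies $g(a)=K^{-1/M}$. Put
\begin{equation}\label{eq:constants}
\alpha=Ma,\qquad \delta=\frac{ap}{a-1}\in(p,1).
\end{equation}
For $K=2$ and $M=1$, $\alpha$ is the constant $\alpha_p$ of \cite{YCG}.

Our goal is the following pair of bounds, for all sufficiently large $n$. They are \cite[Theorem 3 and Section VI-B]{YCG} when $K=2$ and $M=1$, and are extended to constant $M$ or $K$ in \cite[Sections VII and VIII-A]{YCG}. Let $\gamma$ be Euler's constant, and let $m=m_n\ge1$ be integers such that $m^2\log\log n/\log n\to0$. (In \cite{YCG}, $m=M\log_K k_n$.) The lower bound is
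\begin{equation}\label{eq:LB}
\E[D_h]\ge\frac{Mh-m}{q}+\log_{1/p}n+(m-1)\log_{1/p}\frac{q\Psi}{p}-\log_{1/p}(m-1)!-\frac{\gamma}{\log p},
\end{equation}
where $\Psi=\log_{1/p}n+(m-1)\log_{1/p}(q/p)$. The upper bound is
\begin{equation}\label{eq:UB}
\E[D_h]\le b_n-\frac{\gamma}{\log\delta}+1,\qquad b_n=\alpha h+\log_\delta\sqrt{Mh}+\beta,
\end{equation}
where $\beta=\log_\delta\big((a-1)(1-\delta)\sqrt{2\pi/(\delta p)}\big)$.

Until Section~\ref{sec:ext}, $K$, $M$ and $p$ are fixed, and constants may depend on them. We write $x^+=\max(x,0)$.

\section{Preliminaries}\label{sec:prelim}
\subsection{The Negative Binomial Distribution}
If the first $\lfloor t\rfloor$ packets on a link are lost, then $W>t$. Hence
\begin{equation}\label{eq:tail}
\Pr(W>t)\ge p^{t^+},\qquad t\in\mathbb{R}.
\end{equation}
Now raise the loss probability to $p/\delta=1-1/a$. The new delay $\widetilde W\sim NB(M,1-1/a)$ has mean $\alpha$ and variance $\sigma^2=Ma(a-1)$. Since $aq\delta^{a-1}=g(a)=K^{-1/M}$, formula \eqref{eq:nb} gives
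\[
\frac{\Pr(W=w)}{\Pr(\widetilde W=w)}=\delta^{w-M}(aq)^M=\frac{\delta^{w-\alpha}}{K}.
\]
Therefore, with $\xi=\widetilde W-\alpha$, every function $f\ge0$ satisfies
\begin{equation}\label{eq:tilt}
K\,\E\big[f(W-\alpha)\big]=\E\big[\delta^{\xi}f(\xi)\big].
\end{equation}

\subsection{A Centred Random Walk}
Let $X_j$ be the sum of $j$ independent copies of $\xi$, with $X_0=0$. The upper bound uses two textbook facts:
\begin{equation}\label{eq:walk}
\sup_j X_j=\infty\ \text{ almost surely},\qquad \max_x\Pr(X_h=x)\le \frac{C_0}{\sqrt h}\quad(h\ge1).
\end{equation}
The first event has probability at least $1/2$ by the central limit theorem, and hence probability $1$ by Kolmogorov's zero-one law. For the second fact, note that $|\E[e^{is\xi}]|=(1+4a(a-1)\sin^2(s/2))^{-M/2}\le e^{-cs^2}$ on $[-\pi,\pi]$, for some $c>0$. Fourier inversion then bounds each atom of the integer-valued variable $X_h+\alpha h$ by $\frac1{2\pi}\int_{\mathbb R}e^{-chs^2}ds=(4\pi ch)^{-1/2}$.

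\section{A Recursion for the Tail of the Completion Time}\label{sec:rec}
For $h\ge0$ and $x\in\mathbb{R}$, define the tail and its weighted average by
\[
u_h(x)=\Pr(D_h>\alpha h+x),\qquad v_h(x)=\E\big[\delta^{\xi}u_h(x-\xi)\big].
\]
\begin{lemma}\label{lem:rec}
For all $h\ge0$ and $x\in\mathbb{R}$,
\[
\frac{v_h(x)}{1+v_h(x)}\le u_{h+1}(x)\le v_h(x).
\]
\end{lemma}
\begin{proof}
Write $v=v_h(x)$. By \eqref{eq:tilt}, each of the $K$ independent terms in \eqref{eq:rec} exceeds $\alpha(h+1)+x$ with probability $\E[u_h(x-(W-\alpha))]=v/K$. So $1-u_{h+1}(x)=(1-v/K)^K$, which lies between $1-v$ and $e^{-v}\le1/(1+v)$.
\end{proof}

\section{Asymptotic Analysis of the Completion Time}\label{sec:analysis}
\subsection{Lower bound}
We replace the arithmetic mean $v_h$ by a geometric mean. The weight $\delta^\xi$ then disappears, because $\E[\xi]=0$.

\begin{lemma}\label{lem:lower}
Let $\ell_h(x)=\E[(x+\alpha-X_{h-1})^+]$. For all $h\ge1$ and $x\in\mathbb{R}$,
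\[
u_h(x)\ge\frac{p^{\ell_h(x)}}{h}.
\]
\end{lemma}
\begin{proof}
The case $h=1$ follows from \eqref{eq:tail}. Assume the claim for $h$, and put $r=p^{\ell_{h+1}(x)}\le1$. Since $\E[\xi]=0$ and $\E[\ell_h(x-\xi)]=\ell_{h+1}(x)$, Jensen's inequality and then Lemma~\ref{lem:rec} give
\begin{align*}
v_h(x)&\ge\frac1h\,\E\big[\delta^{\xi}p^{\ell_h(x-\xi)}\big]\ge\frac1h\,\delta^{\E[\xi]}\,p^{\E[\ell_h(x-\xi)]}=\frac rh,\\
u_{h+1}(x)&\ge\frac{r/h}{1+r/h}=\frac{r}{h+r}\ge\frac{r}{h+1}.\qedhere
\end{align*}
\end{proof}

At $x=-\alpha$, this probability is at least $e^{-O(\sqrt h)}$. A further $O(\sqrt h)$ levels supply enough independent subtrees to make up for it.

\begin{theorem}\label{thm:lower}
As $h\to\infty$, $\E[D_h]\ge\alpha h-O(\sqrt h)$.
\end{theorem}
\begin{proof}
Let $k=\lceil\log_K(h^2p^{-\sigma\sqrt h})\rceil=O(\sqrt h)$, and let $h$ be so large that $j=h-k\ge1$. Since $\ell_j(-\alpha)\le\E|X_{j-1}|\le\sigma\sqrt h$, Lemma~\ref{lem:lower} gives $\Pr(D_j>\alpha(j-1))\ge p^{\sigma\sqrt h}/h$. The subtrees rooted at depth $k$ provide $K^k$ independent copies of $D_j$, none of which exceeds $D_h$. Hence
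\[
\Pr\big(D_h\le\alpha(j-1)\big)\le\exp\big(-K^kp^{\sigma\sqrt h}/h\big)\le e^{-h}.
\]
As $D_h\ge0$, it follows that $\E[D_h]\ge(1-e^{-h})\,\alpha(h-k-1)=\alpha h-O(\sqrt h)$.
\end{proof}

\subsection{Upper bound}
We now iterate the other half of Lemma~\ref{lem:rec} along the walk $X_j$. Iterating to the end gives the union bound. Stopping when the walk is high, and using $u\le1$ there, gives more. For $z>0$, let $\tau_z=\min\{j:X_j\ge z\}$, and put $C=C_0/(1-\delta)$.

\begin{lemma}\label{lem:upper}
For all $h\ge1$, $x\in\mathbb{R}$ and $z>0$,
\begin{align}
u_h(x)&\le C\delta^x/\sqrt h,\label{eq:up1}\\
u_h(x)&\le\delta^z+C\delta^x\sqrt{2/h}\;\Pr(\tau_z>h/2).\label{eq:up2}
\end{align}
\end{lemma}
\begin{proof}
Let $Y_j=\delta^{X_j}u_{h-j}(x-X_j)$ for $0\le j\le h$. These variables are bounded, since $X_j\ge-\alpha h$. They form a submartingale, because Lemma~\ref{lem:rec} gives
\[
\E[Y_{j+1}\mid X_0,\ldots,X_j]=\delta^{X_j}v_{h-j-1}(x-X_j)\ge Y_j.
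\]
Thus $u_h(x)=Y_0\le\E[Y_h]=\E[\delta^{X_h}\mathbf{1}\{X_h>x\}]$. The values of $X_h$ have unit spacing, so \eqref{eq:walk} and a geometric sum yield \eqref{eq:up1}.

Next, let $k=\lfloor h/2\rfloor$. By optional stopping, $u_h(x)\le\E[Y_{\min(\tau_z,k)}]$. If $\tau_z\le k$, then $Y_{\tau_z}\le\delta^z$. Otherwise $\tau_z>h/2$, and \eqref{eq:up1} at height $h-k$ gives $Y_k\le C\delta^x/\sqrt{h-k}\le C\delta^x\sqrt{2/h}$. This proves \eqref{eq:up2}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $c_h=\alpha h+\log_\delta\sqrt h$. As $h\to\infty$, we have $\Pr(D_h>c_h+y)\to0$ for every fixed $y\in\mathbb{R}$, and $\E[D_h]-c_h\to-\infty$.
\end{theorem}
\begin{proof}
Take $x=\log_\delta\sqrt h+y$, so that $\delta^x=\delta^y\sqrt h$. By \eqref{eq:walk}, $\tau_z$ is almost surely finite. So \eqref{eq:up2} gives $\limsup_h\Pr(D_h>c_h+y)\le\delta^z$ for every $z>0$, which proves the first claim. By \eqref{eq:up1}, the same probability is at most $C\delta^y$. Dominated convergence therefore gives
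\[
\E[D_h]-c_h\le y+\int_y^\infty\Pr(D_h>c_h+s)\,ds\longrightarrow y.
\]
Since $y$ is arbitrary, the second claim follows.
\end{proof}

\subsection{Summary}
It remains to compare the two theorems with the bounds of Section~\ref{sec:model}.

\begin{theorem}\label{thm:main}
Fix $K\ge2$, $M\ge1$ and $0<p<1$, and let $m=m_n\ge1$ be integers with $m^2\log\log n/\log n\to0$. Then \eqref{eq:LB} and \eqref{eq:UB} hold for all sufficiently large $n=K^h$. Moreover,
\[
\E[D_h]=\alpha\log_K n+O\big(\sqrt{\log n}\big).
\]
\end{theorem}
\begin{proof}
The last statement combines Theorems~\ref{thm:lower} and~\ref{thm:upper}. The right side of \eqref{eq:UB} is $c_h$ plus a constant, so \eqref{eq:UB} follows from Theorem~\ref{thm:upper}.

For \eqref{eq:LB}, the condition on $m$ gives $\Psi=\Theta(h)$ and $m\log h=o(h)$. The right side of \eqref{eq:LB} is thus at most $(M/q+\log_{1/p}K)h+o(h)$. Taking $f(t)=\delta^{-t}$ in \eqref{eq:tilt} and using Jensen's inequality, we get $1=K\,\E[\delta^{\alpha-W}]\ge K\delta^{\alpha-M/q}$. Since $p<\delta<1$,
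\[
\alpha\ge\frac Mq+\log_{1/\delta}K>\frac Mq+\log_{1/p}K.
\]
The last inequality is strict, so Theorem~\ref{thm:lower} implies \eqref{eq:LB} for large $n$.
\end{proof}

Theorem~\ref{thm:upper} also contains the reliability guarantee of \cite[Section VI-C]{YCG}. For fixed $\epsilon\in(0,1)$ and large $n$, all nodes have the file by time $b_n+\log_\delta(-\log(1-\epsilon))$ with probability at least $1-\epsilon$. Indeed, this time is $c_h$ plus a constant, so the probability tends to $1$.

As in \cite{YCG}, the bounds are asymptotic, and we give no explicit threshold for $n$. The auxiliary extreme value theorems of that paper are neither used nor reproved here.

\section{Completion Time with Large $M$ or $K$}\label{sec:ext}
Two further regimes are studied in \cite[Sections VII and VIII]{YCG}, and we recover their leading terms. First, let $M\to\infty$ after $n\to\infty$, with $K$ and $p$ fixed. Then $g(a)=K^{-1/M}\to1$, so $a\to1/q$ and the constant in Theorem~\ref{thm:main} satisfies $\alpha\sim M/q$. Second, let $K$ grow with $n$. Here the two elementary arguments mentioned in Section~\ref{sec:related} are enough.

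\begin{proposition}
Fix $M$ and $p$. If $K\to\infty$, with arbitrary heights $h\ge1$ and $n=K^h$, then $\E[D_h]\sim\log_{1/p}n$.
\end{proposition}
\begin{proof}
For $p<\rho<1$ we have $\E[\rho^{-W}]<\infty$. Jensen's inequality and a sum over the leaves give $\rho^{-\E[D_h]}\le\E[\rho^{-D_h}]\le n\,(\E[\rho^{-W}])^h$. Since $h=o(\log n)$, this yields $\E[D_h]\le(1+o(1))\log_{1/\rho}n$. Now let $\rho\downarrow p$.

Conversely, the $n$ links into the leaves are independent. For $0<\epsilon<1$ and $t=(1-\epsilon)\log_{1/p}n$, \eqref{eq:tail} gives $\Pr(D_h\le t)\le(1-p^t)^n\le\exp(-n^\epsilon)$. Hence $\E[D_h]\ge(1-o(1))t$. Now let $\epsilon\downarrow0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For fixed $K$, $M$ and $p$, both completion time bounds of Yadgar, Cohen and Gurewitz follow from the two halves of Lemma~\ref{lem:rec}. The lower half is iterated with Jensen's inequality, and the upper half is iterated up to a stopping time. The dependence between leaves enters only through the recursion \eqref{eq:rec} and the independence of disjoint subtrees, so no joint distribution has to be estimated. The argument identifies the leading constant. It does not give the exact logarithmic correction, for which the finer methods of \cite{ABR} are available.

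\begin{thebibliography}{99}
\bibitem{YCG} R. Yadgar, A. Cohen, and O. Gurewitz, ``Asymptotic analysis for reliable data dissemination in shared loss multicast trees,'' arXiv:1506.05819, 2015.
\bibitem{Ham} J. M. Hammersley, ``Postulates for subadditive processes,'' \emph{Ann. Probab.}, vol. 2, pp. 652--680, 1974.
\bibitem{King} J. F. C. Kingman, ``The first birth problem for an age-dependent branching process,'' \emph{Ann. Probab.}, vol. 3, pp. 790--801, 1975.
\bibitem{Big} J. D. Biggins, ``The first- and last-birth problems for a multitype age-dependent branching process,'' \emph{Adv. Appl. Probab.}, vol. 8, pp. 446--459, 1976.
\bibitem{Shi} Z. Shi, ``Random walks and trees,'' \emph{ESAIM: Proceedings}, vol. 31, pp. 1--39, 2011.
\bibitem{Zei} O. Zeitouni, ``Branching random walks and Gaussian fields,'' lecture notes, version 3.6, 2020.
\bibitem{DT} D. P. Driver and M. R. Tehranchi, ``Optimisation-based representations for branching processes,'' arXiv:1803.09688, 2018.
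\bibitem{McD} C. McDiarmid, ``Minimal positions in a branching random walk,'' \emph{Ann. Appl. Probab.}, vol. 5, pp. 128--139, 1995.
\bibitem{ABR} L. Addario-Berry and B. Reed, ``Minima in branching random walks,'' \emph{Ann. Probab.}, vol. 37, pp. 1044--1079, 2009.
\bibitem{HS} Y. Hu and Z. Shi, ``Minimal position and critical martingale convergence in branching random walks, and directed polymers on disordered trees,'' \emph{Ann. Probab.}, vol. 37, pp. 742--789, 2009.
\bibitem{AS} E. A\"{\i}d\'ekon and Z. Shi, ``Weak convergence for the minimal position in a branching random walk: a simple proof,'' arXiv:1006.1266, 2010.
\bibitem{Mal} B. Mallein, ``Asymptotic of the maximal displacement in a branching random walk,'' arXiv:1605.08292, 2016.
\bibitem{KP} J.-P. Kahane and J. Peyri\`ere, ``Sur certaines martingales de Benoit Mandelbrot,'' \emph{Adv. Math.}, vol. 22, pp. 131--145, 1976.
\bibitem{Lyo} R. Lyons, ``Random walks, capacity and percolation on trees,'' \emph{Ann. Probab.}, vol. 20, pp. 2043--2088, 1992.
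\bibitem{Fle} W. H. Fleming, ``Exit probabilities and optimal stochastic control,'' \emph{Appl. Math. Optim.}, vol. 4, pp. 329--346, 1978.
\end{thebibliography}
\end{document}
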